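# Exact recovery threshold and optimal weights for the latent orientation invariant tubal nuclear norm

Claude

*Autonomous unpublished manuscript*

The latent orientation invariant tubal nuclear norm (OITNN-L) describes a tensor as a sum of components, each of low tubal rank in its own orientation. Robust tensor decomposition (RTD) adds a sparse component. The known error bounds for this model do not vanish in the absence of noise, and its weights are tuned by hand. We determine when the convex program separates all components exactly. For random $d\times d\times d$ components with tubal ranks proportional to $d$, a constant fraction of outliers, and arbitrary magnitudes, we give an explicit number $\Delta$ for every choice of weights. As $d\to\infty$, recovery is exact if $\Delta<1$ and fails if $\Delta>1$. Minimizing $\Delta$ gives the optimal weights, each from one scalar equation. The proof shows that the three orientations and the entrywise structure decouple asymptotically, although no random rotation separates them.

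**tensor recovery, t-SVD, exact recovery, phase transition, convex demixing**

## 1 Introduction

Multi-way data often contain several regular patterns together with gross errors. The tubal nuclear norm (TNN), which comes from the tensor singular value decomposition (t-SVD) [1], can separate one low-tubal-rank pattern from sparse outliers [2]. It sees only one orientation, however. A sum of patterns that are low-rank in different orientations typically has full tubal rank in all of them.

Wang, Zhao, Jin, Li and Zhou [3] introduced OITNN-L for such mixtures, following the latent nuclear norm of ref. [4]. They left two questions open. Their analysis assumes incoherence between the latent components and does not give exact recovery, even without noise (Remark 2 of ref. [3]). They also asked for the optimal parameters of OITNN-L, in analogy with robust PCA [5] (footnote 8 and Sect. 8 of ref. [3]).

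The difficulty is that the orientations share their simplest elements. In the Fourier domain, one fiber is a rank-one slice in two orientations at once. Worst-case incoherence conditions therefore fail, and the sharp theory of randomly rotated structures does not apply.

This paper answers both questions for cubical 3-way tensors under the natural random model. It makes three contributions.

(1) We locate the phase transition for exact recovery of all latent components and the outliers, for every choice of weights.

(2) We derive the optimal weights, and an error bound that vanishes with the noise throughout the recovery region.

(3) We prove that the nonlinear part of a slice-wise operation in one orientation behaves like Gaussian noise in all the others. This turns the recovery problem into an inequality between orthogonal projections.

Sect. 2 fixes notation, Sect. 3 describes the model, and Sect. 4 states the results and compares them with earlier work. Sect. 5 discusses limitations. The proofs are in the Appendix.

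## 2 Notations and preliminaries

**Notations** Tensors lie in $\mathbb R^{d\times d\times d}$, and $D=d^3$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $X^*$ is the adjoint. "With high probability" means with probability tending to one as $d\to\infty$. Constants $c,C$ may change from line to line and never depend on $d$.

### 2.1 Slices and norms

For $k\in\{1,2,3\}$, the 3d-unfolding $x_{[k]}$ of ref. [3] has row mode $k$ and tube mode $k+1$ (mod 3). The *$k$-slices* $X_\omega$, $\omega\in\mathbb Z_d$, are the frontal slices of its unnormalized DFT along the tubes, divided by $d$. Thus $X_{-\omega}=\overline{X_\omega}$ and $\langle x,y\rangle=d\sum_\omega\operatorname{tr}X_\omega^*Y_\omega$. The *$0$-slices* of $x$ are its entries. We use the dual pairs of norms

$$N_k(x)=d\sum_\omega\|X_\omega\|_*,\quad |x|_k=\max_\omega\|X_\omega\|\quad(k\ge1),\qquad N_0(x)=\|x\|_{l_1},\quad |x|_0=\|x\|_{l_\infty}.$$

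For $k\ge1$, $N_k(x)$ is $d$ times the TNN of $x_{[k]}$. For all $k$, $N_k(x)\le\sqrt D\,\|x\|_F$.

When the orientation is clear, $\operatorname{clip}_M$ caps the singular values of every slice at $M$. It is the Euclidean projection onto $\{|x|_k\le M\}$.

### 2.2 Standard tools

We use Wick's formula, basic facts about Gaussian matrices, and the following results.

**(T1)** (Maurey–Pisier [6].) Let $W,G$ be independent standard Gaussian vectors, and let $F$ be an integrable, locally Lipschitz map into a finite-dimensional normed space. For $p\ge1$,
$$\|F(W)-\mathbb EF(W)\|_{L^p}\le\tfrac\pi2\|\nabla F(W)G\|_{L^p}.$$
We combine this with the fact that moments of a norm of a centered Gaussian vector increase with its covariance.

**(T2)** ([7].) If $M$ is a centered Gaussian $d\times d$ matrix with $\|\mathbb EMM^*\|,\|\mathbb EM^*M\|\le\nu$, then $\mathbb P(\|M\|\ge t)\le2d\exp(-t^2/2\nu)$.

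**(T3)** (Talagrand; Sect. 8.6 of ref. [8].) Let $\gamma(T)=\mathbb E\sup_{x\in T}|\langle G,x\rangle|$. If a process on $T\cup\{0\}$ has $Z_0=0$ and subgaussian increments $\|Z_x-Z_y\|_{\psi_2}\le L\|x-y\|_F$, then $\mathbb E\sup_T|Z_x|\le CL\gamma(T)$.

**(T4)** A uniformly random orthogonal projector $P$ of given rank on $\mathbb R^n$ or $\mathbb C^n$ satisfies $\|\operatorname{tr}((P-\mathbb EP)M)\|_{\psi_2}\le C\|M\|_F/\sqrt n$ [9]. The map $X\mapsto(XX^*)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [10].

## 3 Robust tensor decomposition via OITNN-L

### 3.1 Observation model

Fix $I\subseteq\{0,1,2,3\}$ with $|I|\ge2$. We observe

$$\mathcal Y=\sum_{k\in I}x_k^\natural ,\tag{1}$$

where $x_0^\natural$ is sparse and, for $k\ge1$, $x_k^\natural$ has low tubal rank in orientation $k$. The case $I=\{0,1,2,3\}$ is the noiseless model of ref. [3].

### 3.2 Random components

The *sign tensor* $e_k$ is obtained by replacing every nonzero singular value of every $k$-slice of $x^\natural_k$ by 1. Fix $\rho_k\in(0,1)$. We assume that the $e_k$ are independent, with the following laws.

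- The entries of $e_0$ are independent. Each equals $+1$ or $-1$ with probability $\rho_0/2$ apiece, and $0$ otherwise.
- For $k\ge1$, the slices of $e_k$ are uniformly random partial isometries of rank $r_k$, where $r_k/d\to\rho_k$. They are independent up to conjugate symmetry, and real when $2\omega=0$.

For example, the t-product of independent standard Gaussian tensors of sizes $d\times r_k\times d$ and $r_k\times d\times d$ has such a sign tensor. The nonzero singular values and the outlier magnitudes are arbitrary.

### 3.3 The convex model

For fixed weights $v_k>0$, consider

$$\min_{\{x_k\}}\ \sum_{k\in I}v_kN_k(x_k)\quad\text{s.t.}\quad\sum_{k\in I}x_k=\mathcal Y.\tag{2}$$

Up to scaling, this is OITNN-L plus an $l_1$ penalty. It is the noiseless form of Model II in ref. [3], with $\mu_\iota/\lambda_\iota=v_0/d$ and without side constraints.

## 4 Statistical performance

### 4.1 The phase transition

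Let $\xi_0$ be the absolute value of a standard normal variable. For $k\ge1$, let $\xi_k/\sqrt{1-\rho_k}$ have the quarter-circle density $\pi^{-1}\sqrt{4-t^2}$ on $[0,2]$. For $s\ge0$, put

$$a_k(s)^2=\rho_k+(1-\rho_k)\,\mathbb E\min(s\xi_k,1)^2,\qquad b_k(s)=(1-\rho_k)\,\mathbb E[\xi_k\min(s\xi_k,1)],$$

and define

$$\Delta(v,\rho)=\inf_{s\in[0,\infty)^I}\ \sum_{k\in I}\Big(1-\frac{v_k^2\,b_k(s_k)^2}{\max_{l\in I}v_l^2\,a_l(s_l)^2}\Big).\tag{3}$$

**Theorem 1.** Consider the model of Sect. 3.

(i) If $\Delta(v,\rho)<1$, then with high probability $(x_k^\natural)_{k\in I}$ is the unique solution of Problem (2).

(ii) If $\Delta(v,\rho)>1$, then with high probability it is not a solution.

The events in the proof depend only on the sign tensors. Each conclusion therefore holds for all magnitudes simultaneously.

### 4.2 Optimal parameters

Let $\tau_k>0$ be the unique root of $\rho_k\tau=(1-\rho_k)\mathbb E(\xi_k-\tau)_+$, and set

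$$\psi_k=1-\rho_k\tau_k^2-(1-\rho_k)\,\mathbb E\min(\xi_k,\tau_k)^2.$$

**Theorem 2.** We have $\min_v\Delta(v,\rho)=\sum_{k\in I}\psi_k$, and the minimum is attained at

$$v_k=\frac{\tau_k}{\sqrt{1-\psi_k}}.\tag{4}$$

Hence these weights give exact recovery with high probability if $\sum_k\psi_k<1$. If $\sum_k\psi_k>1$, every fixed choice of weights fails with high probability.

Each component thus uses a share $\psi_k$ of the tensor, and its optimal weight depends only on its own rank or sparsity. For three components of equal tubal rank $\rho d$ and no outliers, equal weights are optimal and the transition is at $\rho\approx0.093$. For two such components it is at $\rho\approx0.16$.

### 4.3 Noisy observations

**Theorem 3.** Let $\Delta(v,\rho)<1$ and $\delta>0$. There is a constant $C$ such that, for large $d$, the following holds with probability at least $1-\delta$. Add to eq. (1) any noise $\mathcal E$ with $\|\mathcal E\|_F\le\sigma\sqrt D$, where $\sigma>0$. Then every minimizer of
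$$\tfrac12\Big\|\mathcal Y-\sum_kx_k\Big\|_F^2+\sigma\sum_kv_kN_k(x_k)$$
satisfies $D^{-1}\sum_kN_k(\hat x_k-x_k^\natural)\le C\sigma$.

This bound is in the norms $N_k$, whereas the bounds of ref. [3] are in the Frobenius norm. It has no spikiness or incoherence parameter, and it vanishes with $\sigma$.

**Remark 1.** The restriction to order three is necessary. Let $K\ge4$, and let $\mathcal L^{(1)},\mathcal L^{(3)}$ be nonzero latent components in the $K$-way model of ref. [3]. Take nonzero lateral slices $A(i_1,i_2)$ of $\mathcal L^{(1)}_{[1]}$ and $B(i_3,i_4)$ of $\mathcal L^{(3)}_{[3]}$. Put $\mathcal X_{i_1\cdots i_K}=A(i_1,i_2)B(i_3,i_4)$. Then $\mathcal L^{(1)}+t\mathcal X$ and $\mathcal L^{(3)}-t\mathcal X$ have the same sum and no larger tubal ranks, for every $t$. The components are therefore not identifiable.

### 4.4 Connections and differences with existing works

- **Latent norms.** Refs. [3,4] give error bounds but no exact recovery. Li et al. [11] prove exact recovery of $n$ reshuffled low-rank components when a tangent-space incoherence is below $1/(3n-2)$. For t-SVD orientations the analogous quantity is at least 1, because the tangent spaces contain single Fourier fibers.
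- **Tensor robust PCA.** Ref. [2] gives a sufficient condition, with unspecified constants, for one low-tubal-rank component plus outliers. It does not address the separation of different orientations.
- **Convex demixing.** Amelunxen et al. [12] and McCoy and Tropp [13] locate the transition of constrained demixing when the structures undergo independent Haar rotations of $\mathbb R^D$. The numbers $\psi_k$ are the normalized statistical dimensions computed in ref. [12], and the scales $\tau_k$ also appear in the tuning rules of ref. [14]. A Haar rotation destroys the slice structure. We prove that the same threshold holds for the actual orientations.
- **Universality.** Diagram expansions are an established tool for iterative algorithms [15–19], and ref. [15] uses them for the $l_1$ phase transition. Our Wick trees are in the spirit of the diagram basis of ref. [17]. Alternating entrywise and spectral denoisers of a single matrix are studied in ref. [20]. Here several spectral structures interact, and exact recovery also requires control of the extreme singular values of every slice.

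## 5 Conclusions

We found the exact recovery region of OITNN-L based RTD for random 3-way components, together with the weights that make this region largest. Two limitations remain.

- (Asymptotics) The results concern cubical tensors as $d\to\infty$. We do not estimate the width of the transition or decide the case $\Delta=1$.
- (Parameter selection) Eq. (4) uses the ratios $\rho_k$. Eq. (3) shows how much misspecification is tolerated, but we do not estimate the ratios from data.

## Appendix: Proofs

Let $Q_k$ act on $k$-slices by $X\mapsto(\mathrm{Id}-EE^*)X(\mathrm{Id}-E^*E)$, where $E$ is the corresponding slice of $e_k$. The subdifferential of $v_kN_k$ at $x_k^\natural$ is

$$C_k=\{v_ke_k+z:\ z=Q_kz,\ |z|_k\le v_k\}.$$

The Euclidean projection onto it is $\Pi_kz=v_ke_k+\operatorname{clip}_{v_k}(Q_kz)$. The directional derivative of the objective is

$$h(H)=\sum_k\max_{z\in C_k}\langle z,H_k\rangle=\sum_kv_k\big(\langle e_k,H_k\rangle+N_k(Q_kH_k)\big).$$

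The true components solve Problem (2) if and only if $\bigcap_kC_k\ne\emptyset$. They are the unique solution if $h(H)>0$ for all $H\neq0$ with $\sum_kH_k=0$.

In A.1–A.3 we decide the intersection problem in a limiting Hilbert space, which proves failure. In A.4 we turn a limiting solution into an approximate certificate in the norms $|\cdot|_k$. In A.5 we remove the remaining error.

### A.1 Diagrams

Let $[x,y,z]_k$ be the real tensor with $k$-slices $XY^*Z$. A *$k$-word* is a slice-wise product $X_1X_2^*X_3\cdots X_n$ with $n$ odd. A *$k$-polynomial* is a real linear combination of $k$-words.

Fix independent standard Gaussian tensors $w_0,\dots,w_3,g_1,g_2,g_3$, called *generators*. A *tree* is a generator or an iterated triple product of generators, so each internal vertex has a type in $\{0,1,2,3\}$. The *Wick tree* ${:}T{:}$ is the projection of a tree $T$ onto its top Wiener chaos. *Polynomial tensors* are built from Wick trees by triple products and real linear combinations with coefficients independent of $d$. They are odd functions of the generators.

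For products $x,y$ of Wick trees, the $D\times D$ matrix $\mathbb E\,xy^\top$ is a sum over pairings of leaves carrying the same generator, with no pair inside one Wick tree. Join the two roots by a marked edge. Each pairing then gives a connected 4-regular multigraph $\Gamma$, whose contribution we denote by $M_\Gamma$. A closed edge without vertices is allowed.

A vertex of type 0 equates its four indices in each mode. A vertex of type $k\ge1$ carries a factor $1/d$. In its tube mode it forces frequencies $\omega,-\omega,\omega,-\omega$, in the unitary Fourier basis, on its half-edges in cyclic order. In its row and column modes it joins neighboring half-edges in pairs, in the two possible ways.

For a mode $j$, form $\Gamma_j$ by splitting in this way every vertex for which $j$ is a row or column mode. Let $c_j$ count the components of $\Gamma_j$, and let $n$ count the vertices of nonzero type. Define the *defect*

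$$\operatorname{def}\Gamma=n+3-c_1-c_2-c_3.$$

Suppose a 2-edge cut has sides $A,B$. Close each side by joining its two loose ends, which gives $\Gamma_A,\Gamma_B$. All degrees in $\Gamma_j$ are even, so the two cut edges are connected within each side. Hence

$$\operatorname{def}\Gamma=\operatorname{def}\Gamma_A+\operatorname{def}\Gamma_B.\tag{A1}$$

**Lemma A1.** (a) $\operatorname{def}\Gamma\ge0$ and $\|M_\Gamma\|\le d^{-\operatorname{def}\Gamma}$.

(b) If $\operatorname{def}\Gamma=0$, any two vertices of different types are separated by a 2-edge cut.

(c) If $\operatorname{def}\Gamma=0$, then $M_\Gamma=\mathrm{Id}$.

*Proof.* (a) We have $M_\Gamma=d^{-n}M_1\otimes M_2\otimes M_3$, with one factor per mode. Follow an Euler circuit of a component of $\Gamma_j$. It visits each unsplit vertex twice. Equality of the indices at the two visits can be written as $\mathbb E\,\epsilon_a\epsilon_{a'}$ with independent random signs. So the marked component is an average of unitary matrices, and every other component is an average of traces of unitary matrices. This gives $\|M_j\|\le d^{c_j-1}$, a bound of the kind proved in ref. [21].

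To *smooth* a vertex, delete it and join its half-edges in neighboring pairs. At least one of the two smoothings keeps the graph connected. Indeed, an Euler circuit and its reversal between the two visits use two of the three possible pairings.

A connected smoothing does not increase the defect. For type 0, no $c_j$ decreases. For other types, $n$ drops by one, one $c_j$ drops by at most one, and the other two do not decrease. Smoothing all vertices leaves a closed edge, which has defect zero.

(b) All cuts are even. So if no 2-edge cut separates $u$ and $u'$, there are four edge-disjoint paths between them. Orient these from $u$ to $u'$, and orient the remaining edges along cycles.

At any third vertex, some smoothing joins incoming to outgoing half-edges, and so preserves four such paths. If it disconnects the graph, use the other smoothing. That one splices the detached component into an edge, so it is connected and also preserves four paths.

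Repeating this leaves $u,u'$ joined by four parallel edges. If their types are distinct and nonzero, then $n=2$ and $\sum c_j\le4$. If exactly one type is zero, then $n=1$ and $\sum c_j=3$. In both cases the defect is positive.

(c) If two types occur, use (b), eq. (A1) and induction to replace one side of a cut by the identity. If only type 0 occurs, all indices are equal and the claim is clear.

Suppose only one nonzero type occurs. The row and column modes have $n+2$ circuits in total, and they contribute $d^n\mathrm{Id}$. Gluing discs along these circuits gives a connected closed surface of Euler characteristic $n-2n+(n+2)=2$, which is a sphere. Orient every edge with its row disc on the left. Incoming and outgoing edges then alternate at each vertex. So the frequency constraints have exactly one solution for each $\omega$, and the tube mode contributes $\mathrm{Id}$. ∎

For polynomial tensors $x,y$ there is therefore a number $(x,y)$, independent of $d$, such that

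$$\|\mathbb E\,xy^\top-(x,y)\mathrm{Id}\|\le B\,\ell^\ell/d.\tag{A2}$$

Here $\ell$ bounds the total number of leaves in a term, and $B$ is the product of the two sums of absolute coefficients.

Let $\nabla y$ denote the Jacobian with respect to the generators. For a fixed polynomial tensor $y$, every $k$, and $p\ge2$,

$$\big\|\,\|\nabla y\|\,\big\|_{L^p}+\big\|\,|y|_k\big\|_{L^p}\le(p\log d)^C.\tag{A3}$$

Indeed, for odd $y$, (T1) bounds the second term by $C\sqrt{p\log d}$ times the first. The Jacobian of $[x,y,z]_k$ is bounded by three terms of the form $\|\nabla x\|\,|y|_k|z|_k$. Induction and Hölder's inequality prove eq. (A3) for trees. The identity ${:}T{:}(W)=\mathbb E_{W'}T(W+\mathrm iW')$ extends it to Wick trees, and then to their products.

### A.2 The limiting space

For a sequence of random tensors indexed by $d$, put $\|y\|_{\mathcal H}^2=\limsup_d\mathbb E\|y\|_F^2/D$. Sequences of finite seminorm, modulo null sequences, form a Banach space. Let $\mathcal H$ be the closure of the polynomial tensors in it. By eq. (A2), $\mathcal H$ is a Hilbert space with inner product $(\cdot,\cdot)$.

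By (T1), eq. (A3) and approximation,

$$\|y\|_F/\sqrt D\to\|y\|_{\mathcal H}\quad\text{in probability, for all }y\in\mathcal H.\tag{A4}$$

A triple product of polynomial tensors with a null factor is null. This is because cyclicity of the trace writes its squared norm as an inner product with that factor.

Let $\mathcal H_k$ be the closed span of the Wick trees whose root has type $k$. Let $\mathcal G_k$ be the algebraic span of all other Wick trees, including the generators.

**Lemma A2.** Let $x=(x_1,\dots,x_n)$ be a family in $\mathcal G_k$. Let $\tilde x$ be a centered Gaussian family with $\mathbb E\,\tilde x_i\tilde x_j^\top=(x_i,x_j)\mathrm{Id}$, and let $p,q$ be $k$-polynomials.

(a) $(p(x),q(x))=(p(\tilde x),q(\tilde x))$.

(b) $\mathcal H$ is the orthogonal sum of $\mathcal H_0,\dots,\mathcal H_3$ and the span of the generators. Moreover $p(x)\in\operatorname{span}(x)+\mathcal H_k$.

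(c) In $\mathcal H$, every polynomial tensor equals a finite combination of Wick trees. It also equals a $k$-polynomial in elements of $\mathcal G_k$.

*Proof.* By multilinearity, take $p,q$ to be words and the $x_i$ to be Wick trees. Call the vertices of the two words the *center*, and the trees substituted for their letters the *arms*. The center is connected, and we may assume it is nonempty. We claim that a pairing of defect zero matches whole arms with whole arms.

Let $T$ be an arm with the most leaves. If it is a single leaf, there is nothing to prove. Otherwise its root $u$ has a type other than $k$ and is attached by an edge $f$ to a center vertex $o$. By Lemma A1(b), some vertex set $A$ with $u\in A$ and $o\notin A$ has boundary $\{f,f'\}$. Choose $A$ minimal, and let $u'$ be the end of $f'$ in $A$.

The vertices $u,u'$ have the same type. Otherwise Lemma A1(b), applied to $\Gamma_A$, would give a smaller set $A$. Hence $u'$ is not in the center, and the whole center lies outside $A$.

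The set $A$ cannot lie inside $T$. Since no two leaves of $T$ are paired, its boundary would then have at least four edges. So $A$ meets another arm $T'$, and $f'$ is a tree edge or the attaching edge of $T'$. Thus $A$ consists of $T$ and the branch of $T'$ below $f'$, and their leaves are paired bijectively. By the maximality of $T$, this branch is all of $T'$. Replace $T,T'$ by two paired leaves and repeat. This proves the claim.

By eq. (A1), $(p(x),q(x))$ is now the sum of $\prod(x_i,x_j)$ over those matchings of the letters for which the center has defect zero. The same formula holds for $\tilde x$, which proves (a). By the usual Gaussian moment formulas, these are all matchings when $k=0$, and the non-crossing matchings when $k\ge1$ [22].

A Wick tree with root of type $k$ is a Wick-ordered $k$-word of length at least three in such arms. In the count above, Wick ordering a word just forbids matchings between its own letters. Hence $\mathcal H_k\perp\mathcal G_k$.

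Now sort the matchings by their pairs inside $p$. This shows that $p(x)$ equals ${:}p(x){:}$ plus a combination of shorter Wick-ordered words, when tested against any $k$-word in $x$, ordered or not. The difference is therefore null. The relation is triangular, so $k$-words and Wick-ordered $k$-words have the same span in $\mathcal H$. Induction on the number of triple products gives (c), and (b) follows. ∎

We realize the sign tensors through the generators. Let $e_0=\operatorname{sgn}(w_0)1\{|w_0|>t_0\}$, where $\mathbb P(\xi_0>t_0)=\rho_0$. For $k\ge1$, build $e_k$ from the top $r_k$ singular pairs of each slice of $w_k$. Up to a null sequence, this keeps the singular pairs above the upper $\rho_k$-quantile $t_k$ of the quarter-circle law.

**Lemma A3.** The map $\Pi_k$ sends $\mathcal H$ into $\mathcal H$. For $x\in\mathcal G_k$, the element $\Pi_kx$ is a limit of $k$-polynomials in $(x,w_k)$, and the same polynomials work for the associated Gaussian pair. The analogous statement holds for odd continuous entrywise functions of polynomial growth of a family in $\mathcal G_0$.

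*Proof.* Since $\Pi_k$ is 1-Lipschitz, Lemma A2(c) lets us consider only $k$-polynomials $y$ in a family from $\mathcal G_k$ that contains $w_k$.

For $k=0$, Lemma A2(a) shows that a uniformly chosen entry of the family converges, with all moments, to a Gaussian vector. Our functions are almost everywhere continuous with polynomial growth, and polynomials are dense in Gaussian $L^2$. This proves the entrywise claims.

For $k\ge1$, approximate the step function defining $e_k$ by odd polynomials in $L^{16}$ of the quarter-circle law. Hölder's inequality then approximates $Q_ky$ by a $k$-polynomial. By Lemma A2(a), the mean singular value distribution of that polynomial converges, with all moments, to the same compactly supported law as in the Gaussian case. Approximate the clipping function uniformly on its support. ∎

Thus $\mathcal C_k=\{z\in\mathcal H:\Pi_kz=z\}$ is closed, bounded and convex, and $\Pi_k$ is the metric projection onto it.

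### A.3 The threshold in the limiting space

Let $P_k$ be the orthogonal projection onto $\mathcal H_k\oplus\mathbb Rw_k$, and put $P_k^\perp=\mathrm{Id}-P_k$. The projections $P_k$ are mutually orthogonal.

Let $x$ be a unit vector with $P_kx=0$, and put $z_s=\Pi_k(v_ksx)$. Then

$$\|z_s\|_{\mathcal H}=v_ka_k(s),\qquad P_k^\perp z_s=v_kb_k(s)\,x.\tag{A5}$$

To see this, assume by continuity that $x\in\mathcal G_k$. By Lemmas A2 and A3, $z_s$ lies in $\operatorname{span}(x,w_k)+\mathcal H_k$, and inner products may be computed for independent Gaussian $x,w_k$. In that case the singular values of $Q_kx$ have limiting law $\rho_k\delta_0+(1-\rho_k)\operatorname{Law}(\xi_k)$. This gives eq. (A5).

**Lemma A4.** (a) If $\Delta>1$, then $\bigcap_k\mathcal C_k=\emptyset$.

(b) If $\Delta<1$, there is $\eta>0$ such that $\bigcap_k(\mathcal C_k+y_k)\ne\emptyset$ whenever all $\|y_k\|_{\mathcal H}\le\eta$.

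*Proof.* All norms here are in $\mathcal H$.

(a) Suppose $z$ lies in the intersection, and let $t=\|z\|$. Then $t\in[v_k\sqrt{\rho_k},v_k]$ for each $k$. Take a unit vector $x\in\ker P_k$ with $(z,x)=\|P_k^\perp z\|$. Since $z_s$ is the point of $\mathcal C_k$ nearest to $v_ksx$,

$$\|P_k^\perp z\|\le v_kb_k(s)+\frac{t^2-v_k^2a_k(s)^2}{2v_ks}.$$

Choose $s_k$ with $v_ka_k(s_k)=t$, or let $s_k\to\infty$ if $t=v_k$. If $t=v_k\sqrt{\rho_k}$, then $z=z_0$ and we take $s_k=0$. By eq. (3) and the orthogonality of the $P_k$,

$$\Delta\le\sum_k\big(1-\|P_k^\perp z\|^2/t^2\big)=\sum_k\|P_kz\|^2/t^2\le1.$$

(b) Choose $s_k$ and $t=\max_kv_ka_k(s_k)$ so that the numbers $\alpha_k=1-v_k^2b_k(s_k)^2/t^2$ have sum below 1. They are nonnegative by eq. (A5). Let $H_k\in\mathcal H$ sum to zero. Applying eq. (A5) with $x$ along $P_k^\perp H_k$ gives

$$\sup_{z\in\mathcal C_k}(z,H_k)\ge t\sqrt{1-\alpha_k}\,\|P_k^\perp H_k\|-t\sqrt{\alpha_k}\,\|P_kH_k\|.$$

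Since $P_kH_k=-\sum_{l\ne k}P_kH_l$, the Cauchy–Schwarz inequality and orthogonality give

$$\sum_k\sqrt{\alpha_k}\,\|P_kH_k\|\le\sum_l\Big(\sum_{k\ne l}\alpha_k\Big)^{1/2}\|P_l^\perp H_l\|.$$

Here $\sum_{k\ne l}\alpha_k<1-\alpha_l$. The same identity for $P_kH_k$ gives $\sum_k\|H_k\|\le4\sum_k\|P_k^\perp H_k\|$. So for some $\eta>0$,

$$\sum_k\sup_{z\in\mathcal C_k}(z,H_k)\ge\eta\sum_k\|H_k\|.\tag{A6}$$

Let $z$ minimize the continuous, convex and coercive function $\sum_k\operatorname{dist}^2(z-y_k,\mathcal C_k)$. The residuals $H_k=z-y_k-\Pi_k(z-y_k)$ sum to zero. For them, the left side of eq. (A6) equals
$$\sum_k(z-y_k-H_k,H_k)\le\eta\sum_k\|H_k\|-\sum_k\|H_k\|^2.$$
Hence all residuals vanish. ∎

**Proof of Theorem 1(ii).** Let $z\in\mathcal H$ minimize $\sum_k\operatorname{dist}^2(z,\mathcal C_k)$, and put $H_k=z-\Pi_kz$. Then $\sum_kH_k$ is null, while $\sum_k\|H_k\|^2_{\mathcal H}>0$ by Lemma A4(a).

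At finite $d$, any $z^\circ\in\bigcap_kC_k$ satisfies $\langle H_k,z^\circ-\Pi_kz\rangle\le0$ for each $k$. Summing gives

$$\sum_k\|H_k\|_F^2\le\Big\langle\sum_kH_k,\ z-z^\circ\Big\rangle.$$

Divide by $D$. Since $\|z^\circ\|_F\le v_k\sqrt D$, the right side tends to zero in probability, uniformly in $z^\circ$. By eq. (A4), the left side has a positive limit. So with high probability no such $z^\circ$ exists. ∎

### A.4 Approximate certificates

Closeness in $\mathcal H$ does not control a few large singular values. We show that these can be removed in one orientation without disturbing the others.

Call a random quantity *moderate* if its $L^p$ norm is at most $\exp(O((\log\log d)^2))$ for $p=O(\log d)$. Call a nonnegative quantity *tiny* if its mean is at most $C\exp(-c\sqrt{\log d})$.

For $k\ge1$, call $y$ *$k$-negligible* if it is an odd, locally Lipschitz function of the generators, $\|\nabla y\|$ is moderate, and
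$$\max_\omega\big(\|\mathbb EY_\omega Y_\omega^*\|+\|\mathbb EY_\omega^*Y_\omega\|\big)$$
is tiny. Such tensors are null, and finite sums of them are $k$-negligible.

**Lemma A5.** Let $y$ be $k$-negligible and fix $\varepsilon>0$. There is a random tensor $\hat y$ with $|y-\hat y|_k\le2\varepsilon$ and $\mathbb E|\hat y|_l\to0$ for every $l\ne k$, including $l=0$.

*Proof.* Let $f_\nu$ be the unit Fourier vectors. Let $\kappa$ be the largest of
$$\max_{\omega,\nu}\|Y_\omega^*f_\nu\|^2,\qquad\Big\|\frac1d\sum_\omega Y_\omega Y_\omega^*\Big\|,$$
and the same two quantities for the adjoint slices. We first show that $\kappa$ is tiny.

Each $\|Y_\omega^*f_\nu\|$ has tiny mean and gradient at most $\|\nabla y\|/\sqrt d$. So (T1) with $p=\log d$ controls the maximum over the $d^2$ pairs. The averaged matrix has a mean of tiny norm. Its derivative in a Gaussian direction has bilinear forms of standard deviation at most $C|y|_k\|\nabla y\|/d$ on unit vectors. By a net argument and (T1), its fluctuation has expected norm at most $d^{-1/2+o(1)}$.

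Choose a smooth, odd, 1-Lipschitz function $F$ that vanishes on $[-\varepsilon,\varepsilon]$ and satisfies $|t-F(t)|\le2\varepsilon$. Define $\hat y$ by applying $F$ to the singular values of each $Y_\omega$. Let $A_\omega,B_\omega$ project onto the left and right singular vectors with singular value above $\varepsilon$. Then $A_\omega\preceq\varepsilon^{-2}Y_\omega Y_\omega^*$ and $B_\omega\preceq\varepsilon^{-2}Y_\omega^*Y_\omega$.

By the divided-difference formula for the Hermitian dilation, the derivative of $y\mapsto\hat y$ is a contraction, and its outputs $K$ satisfy $(\mathrm{Id}-A_\omega)K_\omega(\mathrm{Id}-B_\omega)=0$. Let $\mathcal A,\mathcal B$ multiply the slices by $A_\omega$ on the left and $B_\omega$ on the right, respectively. Then $\nabla\hat y\,\nabla\hat y^\top\preceq\|\nabla y\|^2(\mathcal A+\mathcal B)$. Since $\mathbb E\hat y=0$, (T1) gives

$$\mathbb E|\hat y|_l\le C\,\mathbb E\big[\|\nabla y\|\,(|\mathcal AG|_l+|\mathcal BG|_l)\big]$$

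for an independent standard Gaussian tensor $G$.

Condition on $y$. An entry of $\mathcal AG$ has variance $d^{-1}\sum_\omega A_\omega(i,i)\le\kappa/\varepsilon^2$ for some $i$. In another nonzero orientation, a slice of $\mathcal AG$ has either the rows $f_\nu^*A_\omega G_\omega$ or the columns $A_\omega G_\omega f_\nu$, indexed by $\omega$, up to a unitary factor and transposition.

Split the frequencies into two groups within which the $G_\omega$ are independent. Each variance in (T2) is then bounded by one of
$$\max_\omega f_\nu^*A_\omega f_\nu,\qquad\max_\omega\frac{\operatorname{tr}A_\omega}d,\qquad\Big\|\frac1d\sum_\omega A_\omega\Big\|.$$
All three are at most $\kappa/\varepsilon^2$. So $\mathbb E_G|\mathcal AG|_l\le C\varepsilon^{-1}\sqrt{\kappa\log d}$, and the same holds for $\mathcal B$. The Cauchy–Schwarz inequality finishes the proof. ∎

From now on, let $m$ be the least odd integer above $\log\log d$.

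**Lemma A6.** Fix $k\ge1$, $M>0$ and a $k$-polynomial $p$. Let $x_1,\dots,x_n$ be polynomial tensors that equal elements of $\mathcal G_k$ in $\mathcal H$, with $\|x_i\|_{\mathcal H}\le M/4$. Then $p(x)-p(\operatorname{clip}_Mx)$ is $k$-negligible.

The conclusion remains true if a different such family is used for each $d$, provided its terms have $O(m)$ leaves, its coefficient sums are $e^{O(m)}$, and its Jacobians are moderate.

*Proof.* Only the second moments need checking. By telescoping, a slice of the difference is a finite combination of products $A(X-\bar X)B$, possibly with the middle factor adjoined. Here $X$ is a slice of some $x_i$ and $\bar X=\operatorname{clip}_MX$. The factor $A$ contains only unclipped letters and $B$ only clipped ones, so $\|B\|\le C$.

For $j\ge1$ we have $(X-\bar X)(X-\bar X)^*\preceq M^{2-2j}(XX^*)^j$. Choose $j=\sqrt{\log d}+O(1)$ so that $A$, followed by $j$ alternating copies of $X$ and $X^*$, is a $k$-word $z$. Lemma A2(a) and the quarter-circle law give $\|z\|_{\mathcal H}\le C(M/2)^j$. The terms of $z$ have $O(mj)$ leaves, so the error in eq. (A2) is $d^{-1+o(1)}$.

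For every unit vector $f$ and every slice, it follows that
$$\mathbb E\|f^*A(X-\bar X)B\|^2\le CM^{-2j}\|\mathbb E\,zz^\top\|\le C4^{-j}+d^{-1+o(1)}.$$
This is tiny. Telescoping from the other end handles the adjoint. ∎

**Lemma A7.** Suppose $\Delta(v,\rho'')<1$ and $\rho'_k<\rho_k''$ for all $k\in I$. Let $C_k'$ be the subdifferentials of a random instance with parameters $\rho'$, independent of $g_1,g_2,g_3$. Put $g_0=0$. There is $\eta>0$ such that for every $\varepsilon>0$, with high probability, some tensor $z$ satisfies

$$\min_{z'\in C'_k}|z+\eta g_k-z'|_k\le\varepsilon\qquad\text{for all }k\in I.$$

*Proof.* Lemma A4(b) gives $\eta$ and $z^\circ\in\mathcal H$ with $z^\circ+\eta g_k\in\mathcal C_k''$ for all $k\in I$. It suffices to reach accuracy $O(\varepsilon)$, with an implied constant independent of $\varepsilon$. Other constants may depend on $\varepsilon$.

*Step 1: the spectral constraints.* Fix $k\in I\setminus\{0\}$. Choose a $k$-polynomial $y(x)$ within $\varepsilon$ of $z^\circ+\eta g_k$, where $x$ is a family in $\mathcal G_k$ containing $w_k$. Put $M=4\max_i\|x_i\|_{\mathcal H}$ and $\bar x=\operatorname{clip}_Mx$.

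Take $0<\beta<t_k'-t_k''$ and continuous cutoffs $\chi_\pm$ with values in $[0,1]$. Let $\chi_+$ be 0 below $t_k''$ and 1 above $t_k''+\beta$. Let $\chi_-$ be 1 below $t_k''-\beta$ and 0 above $t_k''$. If a slice of $w_k$ has SVD $U\Sigma V^*$, define the corresponding slice of $\Psi(x)$ as

$$v_kU\chi_+(\Sigma)V^*+U\chi_-(\Sigma)U^*\,\operatorname{clip}_{v_k}(Y)\,V\chi_-(\Sigma)V^*.$$

With high probability, $w_k$ is unchanged by clipping and the top $r_k'$ singular values of all its slices exceed $t_k''+\beta$. In that event $\Psi(\bar x)\in C_k'$.

The map $y\mapsto v_ke_k''+Q_k''\operatorname{clip}_{v_k}y$ is 1-Lipschitz and fixes $z^\circ+\eta g_k$. Also $y(x)-y(\bar x)$ is null by Lemma A6. So for small $\beta$, $\Psi(\bar x)$ is within $2\varepsilon$ of $z^\circ+\eta g_k$ in $\|\cdot\|_{\mathcal H}$.

By the Weierstrass theorem, some $k$-polynomial $p_k$ approximates $\Psi$ within $\varepsilon$ in $|\cdot|_k$, on all inputs of norm at most $M$. Hence, with high probability,

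$$\min_{z'\in C_k'}|p_k(\bar x)-z'|_k\le\varepsilon.\tag{A7}$$

By Lemma A6, also $\|p_k(x)-z^\circ-\eta g_k\|_{\mathcal H}\le3\varepsilon$.

*Step 2: the entrywise constraint.* Suppose $0\in I$. Choose a compact interval $J\subset(t_0'',\infty)$ of Gaussian measure $\rho_0'/2$. The lemma concerns only the law of the instance, so we may take $e_0'=1_J(w_0)-1_{-J}(w_0)$.

Apply $\Pi_0''$ to a 0-polynomial approximation of $z^\circ$. This approximates $z^\circ$ by an entrywise function $F(u)$ of an orthonormal family $u$ in $\mathcal G_0$ with $u_1=w_0$. The function $F$ is odd, is bounded by $v_0$, and equals $v_0$ where $u_1>t_0''$.

Approximate $F$ in Gaussian $L^2$ by a continuous odd function of large period that is bounded by $v_0$ and equals $v_0$ where $u_1\in J$. Then approximate that function uniformly by an odd trigonometric polynomial $\phi_1$. We obtain $\|\phi_1(u)-z^\circ\|_{\mathcal H}=O(\varepsilon)$, with $\phi_1(u)$ within $\varepsilon$ of $C_0'$ in $|\cdot|_0$. If $0\notin I$, only the first property is needed, and it follows from the density of trigonometric polynomials.

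*Step 3: matching the nonlinear parts.* Let $\pi_k$ be the orthogonal projection onto $\mathcal H_k$, and put

$$u_0=\sum_{k\in I\setminus\{0\}}\pi_k\big(p_k(x)-\phi_1(u)\big),\qquad\lambda=\|u_0\|_{\mathcal H}=O(\varepsilon).$$

By Lemmas A2 and A3, $u_0$ is a finite combination of Wick trees and lies in $\mathcal G_0$. Adjoin it to $u$, and set
$$\phi(u)=\phi_1(u)+\sqrt{\mathrm e}\,\lambda\sin(u_0/\lambda),$$
omitting the last term if $\lambda=0$.

A standard normal variable $g$ has $\mathbb E[g\sin g]=\mathrm e^{-1/2}$, so the added term lies in $u_0+\mathcal H_0$. Consequently $\phi(u)+\eta g_k-p_k(x)$ is orthogonal to $\mathcal H_k$ and has norm $O(\varepsilon)$. If $0\in I$, then $\phi(u)$ is still within $O(\varepsilon)$ of $C_0'$ in $|\cdot|_0$.

*Step 4: Taylor truncation.* Let $\phi_m$ be the Taylor polynomial of $\phi$ of degree $m$, plus the linear term that gives $\nabla(\phi-\phi_m)$ mean zero under the limiting Gaussian law of $u$. For each fixed value of $m$, Gaussian integration by parts shows that $(\phi-\phi_m)(u)\in\mathcal H_0$. The polynomial tensor

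$$R_k=\phi_m(u)+\eta g_k-p_k(x)$$

therefore equals an element of $\mathcal G_k$ in $\mathcal H$. For large $m$ its norm is at most $M'/4$, for a fixed $M'=O(\varepsilon)$. Its terms have $O(m)$ leaves and its coefficient sum is bounded. Its Jacobian is moderate by eq. (A3).

We claim that, for $k\ge1$,

$$\mathbb E|(\phi-\phi_m)(u)|_k\to0.\tag{A8}$$

Let $\zeta_i$ be the tensor $\partial_i(\phi-\phi_m)(u)$. Apply eq. (A2) to the entrywise $m$-th powers of the $u_j$. It shows that their entries have $2m$-th moments at most $(Cm)^m$. By Taylor's theorem, every entry of $\zeta_i$ has $L^2$ norm at most $(C/m)^{m/2}$.

The root mean square of $\zeta_i$ along a tube has gradient at most $\|\nabla\zeta_i\|/\sqrt d$, and $\|\nabla\zeta_i\|$ is moderate. By (T1), its maximum $\bar\zeta_i$ over all tubes has $L^2$ norm at most $(C/m)^{m/2}+d^{-1/2+o(1)}$. This is smaller than every negative power of $\log d$.

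Given $\zeta_i$, each slice of its entrywise product with a standard Gaussian tensor has independent entries of variance at most $\bar\zeta_i^2/d$. So (T1) and (T2) bound the left side of eq. (A8) by $C\sqrt{\log d}\,\sum_i\mathbb E[\|\nabla u_i\|\bar\zeta_i]$. This tends to zero by eq. (A3).

*Step 5: removing large singular values.* By Lemma A6,

$$y_k=p_k(x)-p_k(\bar x)+R_k-\operatorname{clip}_{M'}R_k$$

is $k$-negligible. Take $\hat y_k$ from Lemma A5, and put $z=\phi(u)-\sum_{k\in I\setminus\{0\}}\hat y_k$. Then $|z-\phi(u)|_0\to0$ in probability, which settles $k=0$. For $k\ge1$,

$$z+\eta g_k-p_k(\bar x)=(\phi-\phi_m)(u)+\operatorname{clip}_{M'}R_k+(y_k-\hat y_k)-\sum_{l\ne k}\hat y_l.$$

With high probability each term is $O(\varepsilon)$ in $|\cdot|_k$. Eq. (A7) completes the proof. ∎

### A.5 Proof of Theorem 1(i)

The condition $\Delta<1$ is open in $\rho$, since eq. (3) is an infimum of continuous functions. Choose $\theta<1$ close enough to 1 that $\Delta(v,\rho/\theta^2)<1$, and put $\rho'=\rho/\theta$. We obtain our instance by randomly thinning an instance $e'$ with parameters $\rho'$ and ranks $r_k'=r_k+2n_k$.

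Keep each nonzero entry of $e_0'$ independently with probability $\theta$. For $k\ge1$, write a slice of $e'_k$ as $UV^*$, where $U,V$ have $r_k'$ orthonormal columns. Draw independent uniform subspaces $A,B$ of dimension $n_k$ in $\mathbb C^{r_k'}$, or in $\mathbb R^{r'_k}$ for real slices. Set
$$E=UP_{(A+B)^\perp}V^*.$$
Do this independently for all slices, up to conjugate symmetry. The resulting $e$ has the required law, and $C_k'\subseteq C_k$. In particular $h\ge h'$.

Let $\mathcal S=\{H:\sum_kH_k=0,\ \sum_kN_k(H_k)=1\}$. Apply Lemma A7 to both $g$ and $-g$. With high probability,

$$h'(H)\ge\eta\Big|\sum_k\langle g_k,H_k\rangle\Big|-\varepsilon\qquad\text{for all }H\in\mathcal S.\tag{A9}$$

The set $\mathcal D=\{H\in\mathcal S:h'(H)\le\varepsilon\}$ depends only on $e'$. By eq. (A9), $\sup_{\mathcal D}|\sum_k\langle g_k,H_k\rangle|\le2\varepsilon/\eta$ with high probability. This supremum is always at most $\max_k|g_k|_k$, which is bounded in $L^2$.

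By Jensen's inequality, the sets $\mathcal D_k=\{H_k:H\in\mathcal D\}$ therefore satisfy

$$\mathbb E\,\gamma(\mathcal D_k)\le C\varepsilon\tag{A10}$$

for $k\ge1$ and large $d$. The same bound follows for $k=0$ from $H_0=-\sum_{k\ge1}H_k$. In this subsection no constant depends on $\varepsilon$.

We claim that there is a random variable $Z\ge0$ with $\mathbb EZ\le C\varepsilon+o(1)$ such that, for all $H\in\mathcal D$ and $k\in I$,

$$|\langle e_k-\theta e_k',H_k\rangle|\le Z,\qquad N_k(Q_kH_k)\ge cN_k(H_k)-Z.\tag{A11}$$

Condition on $e'$. The conditional mean of $e_k$ is $(\theta+o(1))e_k'$. The centered process $\langle e_k-\mathbb Ee_k,H_k\rangle$ has subgaussian increments with a bounded constant, by (T4) for $k\ge1$ and by Hoeffding's inequality for $k=0$. So (T3) and eq. (A10) give the first bound. They also give the second bound for $k=0$, since $N_0(Q_0H_0)$ has conditional mean at least $(1-\theta)N_0(H_0)$ and subgaussian centered increments.

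For $k\ge1$, define in each slice the projectors
$$L=\mathrm{Id}-UU^*+UP_AU^*,\qquad R=\mathrm{Id}-VV^*+VP_BV^*.$$
They are conditionally independent, and $N_k(Q_kH_k)\ge N_k(LH_kR)$. For any matrix $X$,
$$\|LX\|_*\ge\operatorname{tr}\big(L(XX^*)^{1/2}\big),\qquad\text{and}\qquad\mathbb EL\succeq(n_k/r_k')\mathrm{Id}.$$
By both parts of (T4), the process $x\mapsto d\sum_\omega\operatorname{tr}((L_\omega-\mathbb EL_\omega)(X_\omega X_\omega^*)^{1/2})$ has subgaussian increments with a bounded constant.

Hence $N_k(LH_k)\ge(n_k/r_k')N_k(H_k)$ on $\mathcal D_k$, up to a uniform error of conditional mean $C\gamma(\mathcal D_k)$. Given $L$, we have $\gamma(L\mathcal D_k)\le\gamma(\mathcal D_k)$, so the same argument applies to $R$. Since $n_k/r_k'\to(1-\theta)/2$, eq. (A11) follows.

Finally, $N_k(Q_kH_k)\ge N_k(Q_k'H_k)$. So on $\mathcal D$, eqs. (A9) and (A11) give

$$h(H)\ge\theta h'(H)+(1-\theta)\sum_kv_kN_k(Q_kH_k)-CZ\ge c-\varepsilon-CZ.$$

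On $\mathcal S\setminus\mathcal D$ we have $h\ge h'>\varepsilon$. By Markov's inequality, for all small $\varepsilon$,

$$\mathbb P\Big(\min_{\mathcal S}h\ge\varepsilon\Big)\ge1-C\varepsilon-o(1).\tag{A12}$$

Letting $d\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

### A.6 Proofs of Theorems 2 and 3

**Theorem 2.** Drop the index $k$, and let $f=\min(s\xi,1)$. Write $\xi=\min(\xi,\tau)+(\xi-\tau)_+$. The equation for $\tau$ and the Cauchy–Schwarz inequality give

$$b(s)\le\rho\tau+(1-\rho)\mathbb E[\min(\xi,\tau)f]\le\sqrt{1-\psi}\;a(s).$$

Thus the $k$-th term of eq. (3) is at least $\psi_k$. Both inequalities are equalities at $s=1/\tau$, where $a(s)=\sqrt{1-\psi}/\tau$. With the weights in eq. (4), all the numbers $v_ka_k(1/\tau_k)$ equal 1, so $\Delta=\sum_k\psi_k$. The recovery statements follow from Theorem 1. ∎

**Theorem 3.** Work on the event in eq. (A12), with $\varepsilon$ chosen from $\delta$. Put $H_k=\hat x_k-x_k^\natural$ and $R=\sum_kH_k$. Subtracting $R$ from one component gives a tuple with sum zero. Hence

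$$h(H)\ge\varepsilon\sum_kN_k(H_k)-C\sqrt D\,\|R\|_F.$$

Optimality and convexity give $\frac12\|R\|_F^2+\sigma h(H)\le\langle\mathcal E,R\rangle$. Therefore

$$\sigma\varepsilon\sum_kN_k(H_k)\le C\sigma\sqrt D\,\|R\|_F-\tfrac12\|R\|_F^2\le C\sigma^2D.\qquad∎$$
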